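\documentclass[prl,onecolumn]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\js}{\langle s\rangle}
\newcommand{\mTF}{m_{\rm TF}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}

\begin{document}
\title{Universal edge profile in non stationary Mean Field Games with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bonnemain, Gobron and Ullmo have argued that the density of repelling agents on a line approaches an inverted parabola of width $t^{2/3}$. We prove this with the noise retained, and we determine the leading correction. It is carried by a moving layer of width $t^{4/9}$ at the edge of the parabola, in which the rescaled density converges to the square of the Hastings--McLeod solution of the Painlev\'e II equation. This gives the exact uniform distance to the parabola. An analogous result holds in dimension $d$ for a congestion cost $m^\theta$ with $0<d\theta<2$. We assume an initial distribution with Gaussian decay, a bounded continuous terminal cost, and large times which stay below a fixed fraction of the horizon.
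\end{abstract}

\maketitle

Mean Field Games \cite{LL,HMC} describe the equilibria of a large population in which each agent reacts to the others only through their density $m(t,x)$, $x\in\R^d$. In the model studied here an agent follows $dX_t=a_t\,dt+\sigma\,dW_t$ and chooses the velocity $a_t$ so as to minimize
\[
\mathbb E\Big[\int_0^T\Big(\frac\mu2|a_t|^2-g\,m(t,X_t)^\theta\Big)dt+c_T(X_T)\Big],
\]
where $\mu,\sigma,\theta>0$ and $g<0$, so that crowding is penalized. The density and the value function $u$ then obey
\begin{equation}\label{MFG}
\left\{\begin{aligned}
&\partial_tm-\frac1\mu\nabla\cdot(m\nabla u)-\frac{\sigma^2}2\Delta m=0, && m(0)=m_0,\\
&\partial_tu-\frac1{2\mu}|\nabla u|^2+\frac{\sigma^2}2\Delta u=g\,m^\theta, && u(T)=c_T .
\end{aligned}\right.
\end{equation}

A confined population of this kind spends most of a long game near an ergodic state \cite{CLLP}. Here nothing stops the spreading. For $d=\theta=1$, Bonnemain, Gobron and Ullmo \cite{BGU} found that for $1\ll t\ll T$ the density is instead close to
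\begin{equation}\label{parabola}
m_*(t,x)=\frac34\,\frac{(z_*^2-x^2)_+}{z_*^3},\qquad z_*(t)=3\Big(\frac{|g|}{4\mu}\Big)^{1/3}t^{2/3}.
\end{equation}
Their argument drops the noise, maps the remaining equations to an electrostatic problem, and keeps the monopole. More general parabolic solutions, and the tails of the confined ergodic state, are discussed in \cite{BGU2}.

For $\sigma=0$ there is now a rigorous theory in one dimension. Cardaliaguet, Munoz and Porretta \cite{CMP,CMP2} studied the self-similar solutions and the free boundary; see also \cite{Munoz2}. Munoz \cite{Munoz} proved convergence to the self-similar profile in all $L^p$ norms, including the uniform one, for every $\theta>0$. He takes compactly supported data with $m_0^\theta$ uniformly concave on its support, a terminal cost proportional to $m^\theta$ or a prescribed final density, and lets $T\to\infty$ and then $t\to\infty$. With noise, the equations for $d=\theta=1$ also arise in the weak noise theory of the KPZ equation. There Lin and Tsai \cite{LT1,LT2} treated Dirac data at both ends, and proved convergence of the density to a parabola in $L^2$ of space-time, as well as locally uniform convergence of the rescaled height function.

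These results do not say what happens at the edge of the parabola, where the noise is never negligible. We show that the edge has a universal shape of its own, and that it controls the uniform distance to the parabola. Throughout we assume that
\begin{equation}\label{hyp}
0<d\theta<2,\qquad \int e^{|x|^2/R}\,dm_0\le R,\qquad |c_T|\le R,
\end{equation}
where $m_0$ is a probability measure, $c_T$ is continuous and $R$ is an arbitrary constant. The Gaussian initial condition and flat terminal cost simulated in \cite{BGU} are covered, and so is a Dirac mass. Solutions are understood in the mild sense defined below, in which $u$ and $t^{d/2}m$ are bounded. We shall see that they exist.

Put $\alpha=2/(2+d\theta)\in(\frac12,1)$ and $I=\int(1-|y|^2)_+^{1/\theta}dy$. The Thomas--Fermi profile with horizon $T$ is
\begin{equation}\label{TF}
\mTF=\frac1{Iz^d}\Big(1-\frac{|x|^2}{z^2}\Big)_+^{1/\theta},\qquad
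\ddot z=-\frac{2|g|}{\mu I^\theta}\,z^{-1-d\theta},\quad z(0)=0,\quad\dot z(T)=0 .
\end{equation}
One has $z\asymp t^\alpha$, meaning that the ratio is bounded above and below. For $d=\theta=1$ and $T\to\infty$ this profile is \eqref{parabola}. The width of the edge, its relative width and the edge variable are
\begin{equation}\label{scales}
\ell=\Big(\frac{\sigma^4}{2|\ddot z|}\Big)^{1/3}\asymp t^{(2-\alpha)/3},\qquad
\delta=\frac{2\ell}z\asymp t^{-2(2\alpha-1)/3},\qquad s=\frac{|x|^2-z^2}{2z\ell}.
\end{equation}
Hastings and McLeod \cite{HM} proved that, for each $\theta>0$, the problem
\begin{equation}\label{PII}
Q''=sQ+|Q|^{2\theta}Q,\qquad Q\sim|s|^{1/2\theta}\ \ (s\to-\infty),\qquad Q\to0\ \ (s\to+\infty)
\end{equation}
has a unique solution. It is positive, and at $+\infty$ it is asymptotic to a multiple of the Airy function.

\begin{theorem}
Fix $d,\theta,\mu,g,R$, a noise $\sigma>0$ and $\epsilon\in(0,1)$. The following holds uniformly over all horizons $T\ge t/(1-\epsilon)$, all data satisfying \eqref{hyp} and all solutions of \eqref{MFG}.

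(a) As $t\to\infty$,
\begin{equation}\label{main}
\sup_{x\in\R^d}\Big|\,\delta^{-1}\big(Iz^d\,m(t,x)\big)^\theta-Q(s)^{2\theta}\Big|\longrightarrow0 .
\end{equation}

(b) For every $\nu<3/2$ and all large $t$, one has $|m/\mTF-1|\le C_\nu|s|^{-\nu}$ wherever $s\le-1$.
\end{theorem}

\begin{corollary}
Under the same assumptions, as $t\to\infty$,
\begin{equation}\label{exact}
\frac{\|m^\theta-\mTF^\theta\|_\infty}{\|\mTF^\theta\|_\infty}=(c_\theta+o(1))\,\delta(t),\qquad
c_\theta=\sup_s\big|Q^{2\theta}-(-s)_+\big|\in(0,\infty).
\end{equation}
For $d=\theta=1$, let $q_{\rm HM}=Q/\sqrt2$ be the Hastings--McLeod solution of $q''=sq+2q^3$. Then $\ell\asymp t^{4/9}$ and, for bounded $y$,
\begin{equation}\label{oneD}
m\big(t,\pm(z+\ell y)\big)=\frac{\mu\sigma^4}{|g|\ell^2}\big(q_{\rm HM}(y)^2+o(1)\big),\qquad
t^{2/3}\|m(t)-m_*(t)\|_\infty\asymp t^{-2/9}+(t/T)^{2/3}.
\end{equation}
\end{corollary}

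The error in \eqref{parabola} is thus dominated by the noise up to $t\asymp T^{3/4}$, and by the horizon afterwards. Painlev\'e layers are known for the ground state of a trapped Bose--Einstein condensate \cite{DPS,GP,KS}, and the form of our ansatz comes from that stationary problem. Here the layer moves, the acceleration $\ddot z$ takes the place of the trap, and the solution is fixed by data at both ends of the time interval which need not resemble the profile.

The proof has three steps. A comparison principle first shows that, in the bulk and in the layer, $m$ is within a constant factor of a profile of some mass $M$. A Liouville theorem and an interior estimate then show that this factor tends to one. Finally the normalization of $m$ determines $M$.

\paragraph*{Schr\"odinger representation}
Following \cite{Gueant,USG}, set $\Phi=e^{-u/\mu\sigma^2}$ and $\Gamma=m/\Phi$. Since $d\theta\ne2$, we may choose units in which $\sigma^2=2$ and $|g|=\mu\sigma^2=1$, changing $R$ if necessary. Then \eqref{MFG} becomes
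\begin{equation}\label{NLS}
(\partial_t-\Delta+V)\Gamma=0,\qquad(-\partial_t-\Delta+V)\Phi=0,\qquad \Phi(T)=e^{-c_T},\quad\Gamma_0=m_0/\Phi(0),
\end{equation}
together with $V=(\Gamma\Phi)^\theta$. Constants $c,C>0$ never depend on $T$, and depend on the data only through $R$.

Let $\hat t=\min(t,1)$, and consider a potential such that
\begin{equation}\label{class}
0\le V\le(K_0\,\hat t^{-d/2})^\theta\qquad\text{for some }K_0\ge1 .
\end{equation}
Then $\|V(t)\|_\infty$ is integrable, so \eqref{NLS} is solved by the Duhamel or Feynman--Kac formula, and $\int\Gamma\Phi\,dx=1$. With $G_t$ the heat kernel and $t_1<t_2$,
\begin{equation}\label{FK}
e^{-\int_{t_1}^{t_2}\|V\|_\infty}\,G_{t_2-t_1}*\Gamma(t_1)\le\Gamma(t_2)\le G_{t_2-t_1}*\Gamma(t_1),
\end{equation}
and the same holds for $\Phi$ backward in time. A \emph{solution} is a potential satisfying \eqref{class} and $V=(\Gamma\Phi)^\theta$. For a solution, $\Gamma$ and $\Phi$ are positive and smooth for $0<t<T$, and $\Phi\le e^R$ is continuous for $0\le t\le T$.

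\begin{lemma}\label{L1}
Solutions exist, and every solution satisfies $m\le C\,\hat t^{-d/2}$.
\end{lemma}

\begin{proof}
Let $V$ satisfy \eqref{class} and put $h=\hat tK_0^{-\theta}/2$, so that $hV\le1$ on $[t-h,T]$. Suppose that $t+h\le T$. From \eqref{FK} and $G_h(x-x')G_h(x-x'')\le(2\pi h)^{-d/2}G_{2h}(x'-x'')$ we get
\[
\Gamma\Phi(t,x)\le(2\pi h)^{-d/2}\int\Gamma(t-h)\,G_{2h}*\Phi(t+h)\le e^2(2\pi h)^{-d/2}.
\]
If $t+h>T$, then $e^{-R-2}\le\Phi\le e^R$ on $[t-h,T]$. Hence $\int\Gamma(t-h)\le C$, and again $\Gamma\Phi\le Ch^{-d/2}$. In both cases $\Gamma\Phi\le CK_0^{d\theta/2}\hat t^{-d/2}$. For a solution, take the least admissible $K_0$. Since $d\theta<2$, it is bounded by a constant.

The same estimate shows that, for large $K_0$, the map $V\mapsto(\Gamma\Phi)^\theta$ preserves the set \eqref{class}. This set is convex, compact and metrizable for the weak-$*$ topology of $\hat t^{d\theta/2}V$ in $L^\infty$. Along a convergent sequence of potentials, the functions $\Phi$ are bounded above and below and locally equicontinuous. The functions $\Gamma$ are locally equicontinuous for $t>0$ and dominated by a multiple of $G_t*m_0$. We can thus pass to the limit in Duhamel's formula. The map is continuous, and the Schauder--Tychonoff theorem gives a fixed point.
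\end{proof}

The initial condition will enter mainly through the number $\cZ=\int e^{|x|^2/4R}\,d\Gamma_0$. Fix $\alpha'\in(\alpha,1)$. Since $|x-x'|^2\ge\alpha'|x|^2-|x'|^2/(1-\alpha')$, we have
\begin{equation}\label{gauss}
\Gamma(t,x)\le\cZ\,(4\pi t)^{-d/2}e^{-\alpha'|x|^2/4t}\qquad\text{for }t\ge R/(1-\alpha').
\end{equation}

\begin{lemma}\label{L2}
For large $T$, $\log\cZ\asymp T^{2\alpha-1}$.
\end{lemma}

\begin{proof}
Let $U=\iint m^{1+\theta}$ and $J=1+R+\log\cZ$. Wiener measure started from $\Gamma_0$ and weighted by $e^{-\int V-c_T}$ is a probability measure with marginals $m(t)$. Jensen's inequality for $e^{\int V}$ under this measure gives $U\le R+\log\Gamma_0(\R^d)\le J-1$.

For the upper bound, shift the Brownian path in the Feynman--Kac formula for $\Phi(0,x)$ by $t^\alpha y$, apply the Cameron--Martin formula and Jensen's inequality, and average over $|y|\le1$. (A similar averaging is used in \cite{LT2}.) This yields
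\[
-\log\Phi(0,x)\le R+CT^{2\alpha-1}+\iint m^\theta\tilde m,
\]
where $\tilde m(t)\le Ct^{-d\alpha}$ is a probability density. Now $m^\theta\tilde m\le\frac12m^{1+\theta}+C\tilde m^{1+\theta}$ and $d\theta\alpha=2-2\alpha$. So $J\le U/2+CT^{2\alpha-1}$, and therefore $J\le CT^{2\alpha-1}$.

For the lower bound, \eqref{gauss} shows that for $t\ge T/2$ half of the mass of $m(t)$ lies in a ball of radius $C\sqrt{TJ}$. H\"older's inequality then gives $J\ge U\ge cT(TJ)^{-d\theta/2}$, that is $J\ge cT^{2\alpha-1}$.
\end{proof}

\paragraph*{Hydrodynamic representation}
We do not know $\cZ$ accurately, so we leave the mass of the reference profile free. Until the normalization step, $z$ solves
\[
\ddot z=-4(M/I)^\theta z^{-1-d\theta},\qquad z(0)=0,\qquad\dot z(T)=0,
\]
and $\ell,\delta,s$ are defined from this $z$ by \eqref{scales}. The case $M=1$ is \eqref{TF}, and in general $z$ equals $M^{\alpha\theta/2}T^\alpha$ times a fixed function of $t/T$. We set $\omega^2=|\ddot z|/z$ and
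\[
\varrho=\ell^{-1/\theta}Q(s),\qquad S=S_0(t)-\frac{\dot z}{4z}|x|^2,\qquad S_0(t)=\frac14\int_t^T\omega^2z^2\,dt'-\frac{d\alpha}2\log T .
\]
Then $S_0(0)=cM^{\alpha\theta}T^{2\alpha-1}-\frac{d\alpha}2\log T$, and \emph{we define $M$ by} $S_0(0)=\log\cZ$. By Lemma~\ref{L2}, $M\asymp1$ for large $T$. The definitions give
\begin{equation}\label{ids}
\omega\ell^2=\sqrt\delta,\qquad\delta^{3/2}=\frac4{\omega z^2},\qquad\varrho^2=\frac{M\delta^{1/\theta}}{Iz^d}Q^2,\qquad\ell^2\big(\partial_tS-|\nabla S|^2\big)=s .
\end{equation}

Note that $\omega\asymp1/t$. We use the variables $\tau=\int_1^t\omega\asymp\log t$ and $\xi=1-|x|^2/z^2=-\delta s$. The $\tau$ derivative at fixed $x/z$ is $D=\omega^{-1}(\partial_t+\frac{\dot z}zx\cdot\nabla)$. The first integral of the equation for $z$ shows that $b=\dot z/\omega z\ge0$ satisfies
\[
b^2=\frac2{d\theta}\Big(1-\frac{z^{d\theta}}{z(T)^{d\theta}}\Big),\qquad Db=\frac{d\theta}2b^2-1 .
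\]
Hence $\beta:=-D\log\delta^{3/2}=(1-d\theta/2)b$ is nonnegative and bounded with all its $\tau$ derivatives, and $Ds=\frac23\beta s$. Since $\dot z\,z^{d\theta/2}$ decreases, the formula $t=\int_0^zdz/\dot z$ also gives $\dot z/z\le\alpha/t$.

We need two facts about $Q$ and $p=Q'/Q$. The first is
\begin{equation}\label{Qleft}
Q=|s|^{1/2\theta}\big(1+O(|s|^{-3})\big)\qquad(s\to-\infty),
\end{equation}
where each differentiation gains a factor $|s|^{-1}$. To see it, write $Q=|s|^{1/2\theta}(1+f(y))$ with $y=\frac23|s|^{3/2}$. Then $f\to0$ and, for some constants $c_1,c_2$,
\[
f''+c_1y^{-1}f'+c_2y^{-2}(1+f)=(1+f)\big((1+f)^{2\theta}-1\big).
\]
By interior estimates all derivatives of $f$ tend to zero. Assume that $f^{(i)}=O(y^{-2-i})$ for $i<j$. Then $[\partial_y^2+c_1y^{-1}\partial_y-2\theta+o(1)]f^{(j)}=O(y^{-2-j})$, and the maximum principle gives $f^{(j)}=O(y^{-2-j})$. This proves \eqref{Qleft}.

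The second fact concerns $s\to+\infty$. Variation of constants gives $p={\rm Ai}'/{\rm Ai}+O(e^{-s})=-\sqrt s+O(1/s)$. So $p'=s+Q^{2\theta}-p^2$ is bounded on $\R$, and the higher derivatives of $p$ grow at most polynomially.

Any pair of positive functions can be written in the Madelung form
\begin{equation}\label{madelung}
\Gamma=\varrho\,e^{S+\phi+\psi},\qquad\Phi=\varrho\,e^{-S-\phi+\psi},\qquad V=(\Gamma\Phi)^\theta=\varrho^{2\theta}e^{2\theta\psi}.
\end{equation}
Let $\cG=\ell^2(\Delta+2\nabla\log\varrho\cdot\nabla)$. On radial functions, $\ell^2|\nabla f|^2=(1+\delta s)(\partial_sf)^2$ and $\cG=(1+\delta s)(\partial_s^2+2p\,\partial_s)+\frac d2\delta\,\partial_s$. Using \eqref{PII} and \eqref{ids} one finds
\begin{equation}\label{resid}
\ell^2(\partial_t-\Delta+V)\Gamma=(\cB+\cC)\Gamma,\qquad\ell^2(-\partial_t-\Delta+V)\Phi=(\cB-\cC)\Phi,
\end{equation}
where the defects in the continuity and Bernoulli equations are
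\begin{equation}\label{CB}
\begin{aligned}
\cC&=e_C+\sqrt\delta\,D\psi-\cG\phi-2\ell^2\nabla\phi\cdot\nabla\psi,\\
\cB&=e_B+\sqrt\delta\,D\phi-\cG\psi-\ell^2\big(|\nabla\phi|^2+|\nabla\psi|^2\big)+Q^{2\theta}(e^{2\theta\psi}-1),\\
e_C&=\tfrac23\beta\sqrt\delta\,\big(sp-\tfrac1{2\theta}\big),\qquad e_B=-\delta\big(sQ''/Q+\tfrac d2p\big).
\end{aligned}
\end{equation}

\paragraph*{Barrier potential}
We look for pairs with $\pm\cC>|\cB|$. If one linearizes \eqref{CB} in the bulk, keeps the leading terms and eliminates $\psi$, the operator acting on $\phi$ is
\[
\cM=D^2-\beta D+2\theta\xi(1-\xi)\partial_\xi^2+\big(2-(2+d\theta)\xi\big)\partial_\xi .
\]
For $\theta=1$ its leading part near $\xi=0$ is the axisymmetric Laplacian in the variables $(\tau,\sqrt{2\xi})$, as in the electrostatic picture of \cite{BGU}. Our barrier has two parts. One is superharmonic for $\cM$ and is large near the edge at the final time, where $\Phi(T)$ is very different from the reference profile. The other compensates $e_C$ inside the layer.

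Fix $N=d+3+2/\theta$ and an exponent $a$ with
\[
\max(1/4,\,1-1/\theta)<a<1/2,
\]
which is possible since $\theta<2$. Two small constants $\gamma,c_0>0$ and a large time $t_0$ will be chosen in this order. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Let $\chi_1$ be smooth, equal to $1+y$ for $y\ge0$, between $\frac12$ and $1$ for $y\le0$, and constant for $y\le-1$. Put
\[
\zeta=\tau(T)-\tau,\qquad r=\zeta^2+T^{-\gamma}\chi_1(T^\gamma\xi).
\]
For $0\le\xi\le1$ we have $r=\zeta^2+\xi+T^{-\gamma}$, and
\[
\cM(-\log r)=\frac{4\zeta^2+2\theta\xi(1-\xi)}{r^2}-\frac{4+2\beta\zeta}r+\frac{(2+d\theta)\xi}r\le4 .
\]
Hence $\cM(-\chi(\zeta)\log r)\le K_1\chi(\zeta/2)$ there, for some constant $K_1$. Define $H_1(\tau)$, vanishing at $\tau(T)$, by
\[
DH_1=\delta^{-3/2}\int_\tau^{\tau(T)}\delta^{3/2}\chi(\zeta/2)\,d\tau' .
\]
Then $\cM H_1=-\chi(\zeta/2)$, and $H_1$ is bounded because $0\le DH_1\le C(t/T)^{2\alpha-1}$. The function
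\[
H=\frac N\gamma\big(K_1H_1-\chi(\zeta)\log r\big)-e^{-\gamma\tau}
\]
therefore satisfies
\begin{equation}\label{H}
\cM H\le-\gamma^2e^{-\gamma\tau}\quad(0\le\xi\le1),\qquad|D^i\partial_\xi^jH|\le Ct^{(i+j)\gamma}\quad(\xi\le1,\ i+j\ge1).
\end{equation}
For the second bound we used that $t\asymp T$ on the support of $\chi(\zeta)$.

Next let $\js=(1+s^2)^{1/2}$, and define $F$ by $F(+\infty)=0$ and $F'=-Q^{-2}\int_s^\infty Q^2\langle s'\rangle^{a-2}ds'$. Then $F''+2pF'=\js^{a-2}$. At $+\infty$ we have $F'=O(s^{a-5/2})$. Since $a>1-1/\theta$, we also have $|F^{(j)}|\le C\js^{a-j}$ on $\R$ for $j\le2$. We set
\begin{align*}
P&=H-P_1,& P_1&=c_0e^{-\gamma\tau}\delta^aF(s),\\
Y_\pm&=e_B\pm\sqrt\delta\,DP-\ell^2|\nabla P|^2,&\psi_\pm&=\frac1{2\theta}\log\big(1-\chi(s+3)\,Y_\pm Q^{-2\theta}\big).
\end{align*}
As $s\ge-1/\delta$, the function $P_1$ is bounded. So $P\ge-C$ everywhere, and $|P|\le C_\epsilon$ for $t\le(1-\epsilon)T$. The barriers are
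\begin{equation}\label{barriers}
\Gamma_\pm=(\varrho\pm t^{-N})\,e^{S\pm P+\psi_\pm},\qquad\Phi_\pm=(\varrho\mp t^{-N})\,e^{-S\mp P+\psi_\pm},\qquad V_\pm=\max(\Gamma_\pm\Phi_\pm,0)^\theta .
\end{equation}

\begin{lemma}\label{L3}
For suitable $\gamma,c_0$ and all large $t_0$, we have $|\psi_\pm|\le1$ and
\[
\pm(\partial_t-\Delta+V_\pm)\Gamma_\pm>0,\qquad\mp(-\partial_t-\Delta+V_\pm)\Phi_\pm>0\qquad\text{on }[t_0,T]\times\R^d .
\]
\end{lemma}

\begin{proof}
In this proof the constants do not depend on $t_0$, and $o(\cdot)$ refers to $t\to\infty$.

\emph{Step 1.} Let $\Omega=\{t_0\le t\le T,\ s\le\log t\}$, on which $\delta\js\le C$, and let $\Lambda=c_0e^{-\gamma\tau}\delta^a\js^{a-2}$. We claim that for $(\phi,\psi)=(\pm P,\psi_\pm)$
\begin{equation}\label{margin}
\pm\cC-|\cB|\ge\Lambda/2\ge t^{-2}\qquad\text{on }\Omega .
\end{equation}
Write $f=O^*(w)$ if for all $i,j\ge0$ there is $k$, independent of $\gamma$, such that $|D^i(\js\partial_s)^jf|\le Ct^{k\gamma}w$ on $\Omega$. Powers of $\log t$ are absorbed in this notation, so powers of $\js$ matter only for $s\le-2$. From \eqref{Qleft}, \eqref{H} and the equation for $F$,
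\[
p=O^*(\js^{-1}),\quad e_B=O^*(\delta\js^{-1}),\quad e_C=O^*(\sqrt\delta\js^{-3}),\quad DP=O^*(1),\quad\partial_sP=O^*(\delta^a\js^{a-1}).
\]
Since $\frac14<a<\frac12$, it follows that $Y_\pm=\pm\sqrt\delta\,DP+O^*(\sqrt\delta\js^{-1})$. For small $\gamma$ and large $t_0$, the function $\psi_\pm$ is thus well defined, and $\psi_\pm=O^*(\sqrt\delta\js^{-1})$.

Write $\simeq$ for equality up to $O^*(\sqrt\delta\js^{-2})$. Such an error is at most $Ct^{k\gamma}\delta^{1/2-a}\Lambda$, with $k$ independent of $\gamma$. Only finitely many errors occur, so all of them are $o(\Lambda)$ once $\gamma$ is small. By the choice of $\psi_\pm$,
\[
\cB=(1-\chi(s+3))Y_\pm-\cG\psi_\pm-\ell^2|\nabla\psi_\pm|^2\simeq0,\qquad\pm\cC\simeq\pm\sqrt\delta\,D\psi_\pm-\cG H+\cG P_1 .
\]
The equation for $F$ gives $|\cG P_1-\Lambda|\le C\delta\js\Lambda$. For $s\ge-2$ we have $\sqrt\delta\,D\psi_\pm\simeq0$ and $\cG H\simeq0$, so $\pm\cC=(1+o(1))\Lambda$. For $s\le-2$, \eqref{Qleft} gives
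\[
\psi_\pm\simeq\mp\frac{\delta^{3/2}DP}{2\theta\xi},\qquad
\cG H\simeq\delta^2\Big[(1-\xi)\Big(\partial_\xi^2+\frac1{\theta\xi}\partial_\xi\Big)-\frac d2\partial_\xi\Big]H .
\]
Using $D\delta^{3/2}=-\beta\delta^{3/2}$ and \eqref{H}, we obtain
\[
\pm\cC\simeq\cG P_1+\frac\delta{2\theta|s|}\big[(D^2-\beta D)P_1-\cM H\big]\ge\Lambda+(\gamma^2-Cc_0)\frac{\delta e^{-\gamma\tau}}{2\theta|s|},
\]
where $C$ does not depend on $c_0$. Taking $c_0\le\gamma^2/C$ proves the first inequality in \eqref{margin}. The second follows, for small $\gamma$, from $\Lambda\ge ce^{-\gamma\tau}\delta^2$ and $\delta\ge ct^{-2/3}$.

\emph{Step 2.} For $s\ge1$ we have $\psi_\pm=0$, $|DP|\le Ct^\gamma$ and $|\partial_sP|+|\partial_s^2P|\le C\delta^a$. Hence $|\cB|+|\cC|\le Cs^2$ there. Together with Step 1, these bounds show that $\sqrt\delta\,Df$, $\ell^2\Delta f$ and $\ell^2|\nabla f|^2$ are $o(\js)$ on all of $\R^d$, for $f=P$ and $f=\psi_\pm$. Also $\ell^2/t\to0$. Since $\varrho$ is bounded,
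\[
\ell^2\big|V_\pm-\varrho^{2\theta}e^{2\theta\psi_\pm}\big|\le Ct^{1-2N\min(\theta,1)}=o(t^{-2}).
\]
Split $\Gamma_\pm$ into its two terms. Apply \eqref{resid} to the first, and the last identity in \eqref{ids} to the second. This gives
\[
\pm\ell^2e^{-(S\pm P+\psi_\pm)}(\partial_t-\Delta+V_\pm)\Gamma_\pm\ge\varrho\,\big[\pm\cC-|\cB|-o(t^{-2})\big]+t^{-N}\big[s-o(\js)\big].
\]
The same lower bound holds for $\mp\ell^2e^{S\pm P-\psi_\pm}(-\partial_t-\Delta+V_\pm)\Phi_\pm$. For $s\le1$, the first term is at least $ct^{-2-1/2\theta}$ and the second is at least $-Ct^{1-N}$, so the sum is positive. For $1\le s\le\log t$ both terms are positive. For $s\ge\log t$ the second term dominates, because $\varrho s^2\le Ce^{-s^{3/2}/2}=o(t^{-N})$.
\end{proof}

\paragraph*{Comparison and boundary conditions}
In \eqref{NLS}, raising one of the two fields lowers the other. This order structure underlies the monotone scheme of Gu\'eant \cite{Gueant}. Combined with the invariance $(\Gamma,\Phi)\to(k\Gamma,\Phi/k)$, it yields bounds which do not deteriorate with $T$. We now fix $t_0\ge R/(1-\alpha')\ge2R$ as in Lemma~\ref{L3}, large enough that $z(t_0)\ge1$ and that $\varrho\ge2t^{-N}$ for $s\le1$, $t\ge t_0$. From here on, constants may depend on $t_0$.

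\begin{lemma}\label{L4}
For large $T$, for $t_0\le t\le(1-\epsilon)T$ and for all $x$, both $\Gamma e^{-S}$ and $\Phi e^S$ lie between $C_\epsilon^{-1}(\varrho-t^{-N})$ and $C_\epsilon(\varrho+t^{-N})$.
\end{lemma}

\begin{proof}
Let $T'<T$, and let $k$ be the supremum of $\max(\Gamma/\Gamma_+,\Phi_+/\Phi)$ over $[t_0,T']\times\R^d$. It is attained. Indeed $\Phi_+$ is positive only on a bounded set, and $\Gamma/\Gamma_+\to0$ at infinity by \eqref{gauss} and $\dot z/z\le\alpha/t$.

Suppose that $\Gamma=k\Gamma_+$ at a point with $t>t_0$. Since $\Phi\ge\Phi_+/k$, we have $V\ge V_+$ there. Lemma~\ref{L3} then gives
\[
(\partial_t-\Delta)(k\Gamma_+-\Gamma)>(V-V_+)\Gamma\ge0,
\]
which is impossible at a minimum. Suppose instead that $\Phi_+=k\Phi$ at a point with $t<T'$. Then $V\le V_+$ and $(-\partial_t-\Delta)(k\Phi-\Phi_+)>0$, which is again impossible. So $k$ is a value of $\Gamma/\Gamma_+$ at time $t_0$, or of $\Phi_+/\Phi$ at time $T'$.

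The first ratio is bounded by \eqref{gauss}, since $S_0(t_0)=\log\cZ+O(1)$. The second is bounded above as $T'\to T$, since $e^{-S(T)}=T^{d\alpha/2}$, $\varrho(T)\le CT^{-d\alpha/2}$, $P\ge-C$ and $\Phi(T)\ge e^{-R}$. Hence
\begin{equation}\label{upper}
\Gamma\le C\Gamma_+,\qquad\Phi_+\le C\Phi .
\end{equation}

In particular $\Phi(t_0)\ge c/\cZ$ on the unit ball. By Lemma~\ref{L1} and \eqref{FK}, $\Phi(0,x)\ge c\cZ^{-1}e^{-|x|^2/2t_0}$, and therefore
\[
e^{|x|^2/4R}\,\Gamma_0\le C\cZ\,e^{|x|^2/2R}\,m_0 .
\]
By \eqref{hyp}, a ball of fixed radius then carries half of the integral defining $\cZ$. Using \eqref{FK} again, $\Gamma(t_0)\ge c\cZ$ on the uniformly bounded set where $\Gamma_-(t_0)>0$. Thus $\Gamma_-(t_0)\le C\Gamma(t_0)$.

At a time $T'$ close enough to $T$ we have $r\le2T^{-\gamma}+\xi_+$ and
\[
\Phi_-\ge c\,T^{d\alpha/2}(\varrho+T^{-N})\,r^{-N/\gamma}.
\]
Where $\xi\ge T^{-\gamma}$, this is at least $c\,\xi^{1/2\theta-N/\gamma}\ge c$. Where $\xi\le T^{-\gamma}$, it is at least $cT^{-N}T^N=c$. So $\Phi(T')\le C\Phi_-(T')$.

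Now repeat the touching argument with $\max(\Gamma_-/\Gamma,\Phi/\Phi_-)$. Its supremum is attained, because $\Gamma_-$ is positive only on a bounded set and $\dot z>0$ on $[t_0,T']$. We obtain $\Gamma_-\le C\Gamma$ and $\Phi\le C\Phi_-$. Together with \eqref{upper} and $|P|\le C_\epsilon$, this proves the lemma.
\end{proof}

\paragraph*{Comoving frame and local limits}
From now on $\phi,\psi$ denote the functions \eqref{madelung} for the true solution, so that $\cB=\cC=0$ and $m=\varrho^2e^{2\psi}$. By Lemma~\ref{L4}, they are uniformly bounded on the set where $t_0\le t\le(1-\epsilon/2)T$ and $\varrho\ge2t^{-N}$. For any fixed $s_1$, the last condition holds for $s\le s_1$ once $t$ is large.

Given a time $t_1\le(1-\epsilon)T$, a point $y_1$ and a length $\lambda_1$, put
\[
\lambda(t)=\lambda_1\frac{z(t)}{z(t_1)},\qquad X=\frac{x-z(t)y_1}{\lambda(t)},\qquad t'=\int_{t_1}^t\lambda^{-2}.
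\]
In these variables \eqref{CB} reads
\begin{equation}\label{local}
\left\{\begin{aligned}
\partial_{t'}\psi&=\Delta\phi+\mathbf w\cdot\nabla\phi+2\nabla\phi\cdot\nabla\psi-\tilde e_C,\\
\partial_{t'}\phi&=\Delta\psi+\mathbf w\cdot\nabla\psi+|\nabla\phi|^2+|\nabla\psi|^2-v\,(e^{2\theta\psi}-1)-\tilde e_B,
\end{aligned}\right.
\end{equation}
with $\mathbf w=2\nabla_X\log\varrho$, $v=\lambda^2\varrho^{2\theta}$ and $\tilde e_{B,C}=\lambda^2\ell^{-2}e_{B,C}$. Let $A=\phi+\psi$ and $B=\phi-\psi$. Then $e^A$ solves a forward, and $e^{-B}$ a backward, linear parabolic equation, with drift $\mathbf w$ and a potential which is a smooth function of $\psi$. Suppose that the coefficients of \eqref{local} are bounded with all their derivatives. Interior parabolic estimates, applied to the two equations in turn, then bound all derivatives of a bounded solution. The possible limits are identified by the following Liouville theorem, whose proof is a translation argument of Choquet--Deny type.

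\begin{lemma}\label{L5}
Let $(\phi,\psi)$ be a bounded smooth solution of \eqref{local} on $\R^{1+d}$ with $\tilde e_B=\tilde e_C=0$. Then $\psi=0$ and $\phi$ is constant in each of the following cases:

(i) $\mathbf w=0$ and $v=1$;

(ii) $\mathbf w=2p(X_1)\mathbf e_1$, $v=Q(X_1)^{2\theta}$, and $\psi$ and all first derivatives of $\phi,\psi$ tend uniformly to zero as $X_1\to-\infty$.
\end{lemma}

\begin{proof}
Consider the translations which preserve the coefficients: all of them in case (i), and those which fix $X_1$ in case (ii). The translates of the solution have a compact closure $\mathcal K$ in $C^\infty_{\rm loc}$. Fix such a translation $h$. For an element of $\mathcal K$, the increments $f_1=A(\cdot+h)-A$ and $f_2=B(\cdot+h)-B$ satisfy
\begin{equation}\label{coop}
(\partial_{t'}-\Delta-\mathbf w_1\cdot\nabla)f_1+k(f_1-f_2)=0,\qquad(-\partial_{t'}-\Delta-\mathbf w_2\cdot\nabla)f_2+k(f_2-f_1)=0 .
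\end{equation}
Here $k$ is a positive function, $\mathbf w_1=\mathbf w+\nabla A+\nabla A(\cdot+h)$ and $\mathbf w_2=\mathbf w-\nabla B-\nabla B(\cdot+h)$. Let $\bar f$ be the supremum of $\max(f_1,f_2)$ over $\mathcal K\times\R^{1+d}$, and suppose that $\bar f>0$. In case (i) it is attained by compactness.

In case (ii) we first show that $\nabla A$ and $\nabla B$ are bounded on $\{X_1\ge0\}$. Near a given point, use a frame moving with velocity $-\mathbf w$ for $e^A$ and $+\mathbf w$ for $e^{-B}$. During a unit time its origin stays in $\{X_1\ge-C\}$. Since $p'$ is bounded, the drift and the potential in this frame are bounded on a unit cylinder, and the interior gradient estimate applies.

As $p\to-\infty$ at $+\infty$, there is thus $s_1$ such that $\mathbf w_i\cdot\mathbf e_1<0$ for $X_1>s_1$. Moreover $f_i\to0$ uniformly as $X_1\to-\infty$. For small $\eta>0$, the function $\max(f_1,f_2)-\eta(X_1-s_1)_+$ therefore attains a positive maximum on $\mathcal K\times\R^{1+d}$. This cannot happen at $X_1>s_1$, since the left side of the corresponding equation \eqref{coop} would be positive. Letting $\eta\to0$, we see that $\bar f$ is the supremum over $\{X_1\le s_1\}$, which is attained.

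In both cases, suppose that $f_1=\bar f$ at some point; the case of $f_2$ is symmetric. By the strong maximum principle $f_1=\bar f$ at all earlier times, and by \eqref{coop} so is $f_2$. The strong maximum principle for the backward equation gives $f_2\equiv\bar f$. This contradicts the boundedness of $B$. So $\bar f\le0$, and the same holds for $-h$. The solution is therefore invariant under our translations. In case (i) it is constant, and \eqref{local} forces $\psi=0$.

In case (ii) the solution depends only on $X_1$. The first equation becomes $(Q^2e^{2\psi}\phi')'=0$, and letting $X_1\to+\infty$ gives $\phi'=0$. The second then says that $y=e^\psi$ solves
\[
(Q^2y')'=Q^{2+2\theta}y\,(y^{2\theta}-1),\qquad y(-\infty)=1,\qquad(Q^2y')(+\infty)=0 .
\]
If $y>1$ somewhere, there is a point where $y>1$ and $y'>0$. From that point on $Q^2y'$ is positive and increasing, which is impossible. The case $y<1$ is excluded in the same way.
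\end{proof}

\paragraph*{Bulk and edge of the distribution}
Since $Q^{2\theta}\sim|s|$, the estimate \eqref{main} requires $\psi=o(1/|s|)$ in the bulk. Compactness alone does not give this, so we need a quantitative bound.

\begin{lemma}\label{L6}
For each $\nu<3/2$ there are $s_0$ and $C$ such that, for $t_0\le t\le(1-\epsilon)T$ and $s\le-s_0$,
\[
|\psi|+\ell|s|^{-1/2}\,|\nabla_x(\phi,\psi)|+\sqrt\delta\,|s|^{-1}|D(\phi,\psi)|\le C|s|^{-\nu}.
\]
\end{lemma}

\begin{proof}
Center the comoving frame at the point considered, and take $\lambda_1=\ell|s|^{-1/2}$ and $L=|s|^{3/2}$ at that point. We must show that $\psi$ and the first derivatives of $\phi,\psi$ in $(t',X)$ are $O(L^{-2\nu/3})$ at the origin.

Fix $0<\nu_1<\nu_2<1$, and let $\Box_j\subset\R^{1+d}$ be the centered cube of half-side $2^{-j}L^{\nu_2}$. We have $\lambda_1L=\ell|s|$ and $\lambda_1^2L=\sqrt{\delta|s|}/\omega\le Ct_1$. So on $\Box_0$ the quantities $t,z,\ell,s$ vary by factors $1+o(1)$ as $L\to\infty$. By \eqref{Qleft} and $\delta\le1/|s|$, on this cube
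\[
\mathbf w=O(L^{-1}),\qquad v=1+o(1),\qquad\tilde e_B,\tilde e_C=O(L^{-2}),
\]
and all derivatives of these coefficients are bounded. Hence all derivatives of $\phi,\psi$ are bounded on $\Box_1$. Put
\[
n=\tfrac12(e^{2\psi}-1),\qquad Z=|n|+|\nabla n|+|\nabla\phi| .
\]
Lemma~\ref{L5}(i), applied to limits centered at arbitrary points of $\Box_1$, shows that $Z=o(1)$ uniformly on $\Box_1$. Multiply the first equation of \eqref{local} by $e^{2\psi}$. The system becomes
\[
\partial_{t'}n-\Delta\phi=\nabla\cdot\mathbf F_1+E_1,\qquad\partial_{t'}\phi+(2\theta-\Delta)n=\nabla\cdot\mathbf F_2+E_2,
\]
where $\mathbf F_1=2n\nabla\phi$, $\mathbf F_2=-2n\nabla n/(1+2n)$, and
\[
|\mathbf F_1|+|\mathbf F_2|\le o(1)Z,\qquad|E_1|\le C(L^{-1}Z+L^{-2}),\qquad|E_2|\le o(1)Z+CL^{-2}.
\]

We use the following linear estimate. Let $0<\kappa\le1$ and $1<q<\infty$. Suppose that compactly supported smooth functions satisfy
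\[
\partial_{t'}\tilde n+(\kappa^2-\Delta)\tilde\phi=\nabla\cdot\tilde{\mathbf F}_1+\tilde E_1,\qquad\partial_{t'}\tilde\phi+(2\theta-\Delta)\tilde n=\nabla\cdot\tilde{\mathbf F}_2+\tilde E_2 .
\]
Then, with $C_q$ independent of $\kappa$,
\begin{equation}\label{Lq}
\|(\tilde n,\nabla\tilde n,\nabla\tilde\phi)\|_q\le C_q\,\|(\tilde{\mathbf F}_1,\kappa^{-1}\tilde E_1,\tilde{\mathbf F}_2,\tilde E_2)\|_q .
\end{equation}
To prove it, pass to Fourier variables $(k_0,k)$ and put $a_1^2=\kappa^2+|k|^2$, $a_2^2=2\theta+|k|^2$ and $y=k_0/a_1a_2$. Let $a_1f_1$ and $a_2f_2$ be the transforms of the two right sides. The transforms of $\tilde\phi$ and $\tilde n$ are then
\[
\frac{f_1-iyf_2}{a_1(1+y^2)}\qquad\text{and}\qquad\frac{f_2-iyf_1}{a_2(1+y^2)} .
\]
The symbols $1/(1+y^2)$, $y/(1+y^2)$, $k_j/a_i$ $(j\ge1)$, $\kappa/a_1$ and $1/a_2$ stay bounded, uniformly in $\kappa$, under any product of the operators $k_j\partial_{k_j}$, $0\le j\le d$. By the Marcinkiewicz theorem \cite[Ch.~IV]{Stein}, such symbols are $L^q$ multipliers with uniformly bounded norms. This proves \eqref{Lq}.

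Take $\kappa=L^{-\nu_1}$ and $(\tilde n,\tilde\phi)=\vartheta\,(n,\phi)$, where the cutoff $\vartheta$ equals $1$ on $\Box_{j+1}$ and is supported in $\Box_j$, $j\ge1$. Then $\tilde{\mathbf F}_i=\vartheta\mathbf F_i$. Since $\phi$ and $Z$ are bounded, on $\Box_j$ we have
\[
|\tilde E_1|\le C_j(L^{-\nu_2}Z+\kappa^2),\qquad|\tilde E_2|\le o(1)\,\vartheta Z+C_j\kappa,\qquad\vartheta Z\le|\tilde n|+|\nabla\tilde n|+|\nabla\tilde\phi|+C_j\kappa .
\]
After absorbing $o(1)\|\vartheta Z\|_q$, the estimate \eqref{Lq} gives
\[
\|Z\|_{L^q(\Box_{j+1})}\le CL^{\nu_1-\nu_2}\|Z\|_{L^q(\Box_j)}+CL^{-\nu_1+(d+1)/q}.
\]
Start from $\|Z\|_{L^q(\Box_1)}\le CL^{(d+1)/q}$ and iterate $\lceil1/(\nu_2-\nu_1)\rceil$ times. The $L^q$ norm of $Z$ on the unit cube is then $O(L^{-\nu_1+(d+1)/q})$. Take $\nu_1$ close to $1$ and $q$ large, and interpolate with the bounds on high derivatives. The $C^2$ norms of $n$ and $\nabla\phi$ on the unit cube are then $O(L^{-2\nu/3})$, and \eqref{local} gives the same bound for the time derivatives.
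\end{proof}

We turn to the edge. Take any sequence of solutions, times $t_1\to\infty$ with $t_1\le(1-\epsilon)T$, and unit vectors $y_1$. Rotate $y_1$ to $\mathbf e_1$ and choose $\lambda_1=\ell(t_1)$. Then
\[
s=\frac{\delta(t_1)}{\delta(t)}\Big(X_1+\frac{\delta(t_1)}4|X|^2\Big)\longrightarrow X_1 .
\]
The coefficients of \eqref{local} converge in $C^\infty_{\rm loc}$ to those of Lemma~\ref{L5}(ii), and $\tilde e_B,\tilde e_C\to0$. By Lemma~\ref{L4}, a subsequence of $(\phi,\psi)$ converges to a solution which is bounded on all of $\R^{1+d}$. Lemma~\ref{L6} with $\nu=5/4$ gives the decay required as $X_1\to-\infty$. The limit thus has $\psi=0$. It follows that $\psi\to0$ as $t\to\infty$, uniformly for bounded $s$.

Consider now $\ell^2m^\theta-Q^{2\theta}=Q^{2\theta}(e^{2\theta\psi}-1)$, and let $s_1$ be large. This quantity tends to zero for $|s|\le s_1$. It is $O(s_1^{-1/4})$ for $s\le-s_1$ by Lemma~\ref{L6}, and $O(e^{-s_1})+o(1)$ for $s\ge s_1$ by Lemma~\ref{L4}. Therefore
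\begin{equation}\label{withM}
\sup_x\big|\ell^2m^\theta-Q(s)^{2\theta}\big|\to0,\qquad\Big|\frac m{\ell^{-2/\theta}|s|^{1/\theta}}-1\Big|\le C_\nu|s|^{-\nu}\quad(s\le-1).
\end{equation}
The second bound combines \eqref{Qleft} and Lemma~\ref{L6}, with Lemma~\ref{L4} for $-s_0\le s\le-1$.

\paragraph*{Normalization}
The estimates \eqref{withM} are those of the Theorem for the profile of mass $M$. It remains to replace $M$ by $1$. We may assume that $1<\nu<3/2$.

The function $\ell^{-2/\theta}(-s)_+^{1/\theta}$ has integral $M$, and we compare it with $m$ at $t=T/2$. By \eqref{withM}, the region $s\le-1$ contributes to their $L^1$ distance at most
\[
C\delta^\nu\int_{|y|<1}(1-|y|^2)^{1/\theta-\nu}dy\le C\delta^\nu,
\]
since $1/\theta>1/2$. By Lemma~\ref{L4}, the region $s\ge-1$, $|x|\le T^2$ contributes $O(\delta^{1+1/\theta}+T^{2d-2N})$. By \eqref{gauss} and Lemma~\ref{L2}, the rest is $O(e^{-T})$. As $\int m=1$, we conclude that
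\[
|M-1|\le C\delta(T/2)^\nu\le C\delta(t)^\nu\qquad(t\le T).
\]

Now write $z_M,\ell_M,s_M$ for the quantities used so far, and let $z,\ell,\delta,s$ again correspond to $M=1$. The ratios $z_M/z$ and $\ell_M/\ell$ are powers of $M$, so they equal $1+O(\delta^\nu)$, and
\[
s_M=s+O(\delta^{\nu-1}+\delta^\nu|s|).
\]
The function $Q^{2\theta}$ is Lipschitz, tends to zero at $+\infty$, and is $O(1/\delta)$ for $s\ge-2/\delta$. Hence the first statement in \eqref{withM} holds with $M=1$. This is \eqref{main}, because $\ell^2=(Iz^d)^\theta/\delta$ in our units. For $-1/\delta\le s\le-2$, replacing $M$ by $1$ multiplies $\ell^{-2/\theta}|s|^{1/\theta}$ by $1+O(\delta^{\nu-1}/|s|)=1+O(|s|^{-\nu})$. This gives (b) for $s\le-2$, and for $-2\le s\le-1$ it follows from (a). The Theorem is proved.

As for the Corollary, \eqref{exact} follows from \eqref{main} and the identity $(Iz^d\mTF)^\theta=\delta(-s)_+$. The constant $c_\theta$ is finite by \eqref{Qleft}, and is at least $Q(0)^{2\theta}$. The first formula in \eqref{oneD} is \eqref{main} at $s=y+\delta y^2/4$. For the second, the first integral of \eqref{TF} with $d=\theta=1$ gives
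\[
\Big(\frac{z_*}z\Big)^{3/2}=\frac32\int_0^1\Big(\frac y{1-yz/z(T)}\Big)^{1/2}dy,\qquad\text{so that}\qquad\frac{z_*}z-1\asymp(t/T)^{2/3}.
\]
Thus $t^{2/3}\|\mTF-m_*\|_\infty\asymp(t/T)^{2/3}$, and this size is already reached at $x=0$. Let $\mathcal E=t^{2/3}\|m-m_*\|_\infty$. By \eqref{exact},
\[
c\,\delta-C(t/T)^{2/3}\le\mathcal E\le C\delta+C(t/T)^{2/3}.
\]
Part (b) at $x=0$ gives $\mathcal E\ge c(t/T)^{2/3}-o(\delta)$. A positive combination of the two lower bounds yields $\mathcal E\asymp\delta+(t/T)^{2/3}$. Since $\delta\asymp t^{-2/9}$, this proves \eqref{oneD}.

\medskip
In summary, under the assumptions \eqref{hyp} a long game with noise forgets its boundary data on two scales. On the scale $t^\alpha$ its density is the Thomas--Fermi profile, as predicted in \cite{BGU} for $d=\theta=1$. On the smaller scale $t^{(2-\alpha)/3}$ its edge is given by \eqref{PII}, and this layer fixes the uniform distance to the Thomas--Fermi profile, constant included. The condition $d\theta<2$ is exactly the one under which the two scales separate, and we make no claim for $d\theta\ge2$. Two questions remain open: the rate of convergence in \eqref{main}, which our compactness argument does not provide, and the shape of the edge when $T-t\ll T$.

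\end{document}
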